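\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\dto}{\stackrel{d}{\to}}

\begin{document}
\title[The EM Algorithm for the Generalized Laplace Law]{The EM Algorithm for the Generalized Laplace Law: Sharp Thresholds for Consistency and Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The variance-gamma (generalized asymmetric Laplace) law is commonly fitted by the EM algorithm, which treats the gamma mixing variable as missing. For shape $1/2<\alpha<1$, every observation is a local maximum of the likelihood in the location parameter. We determine where the EM iteration for the location stops, the other parameters being held fixed. From a fixed incorrect starting value, its limit is consistent if and only if $\alpha>(5-\sqrt5)/4$, and asymptotically efficient if and only if $\alpha>(5-\sqrt3)/4$. Between these thresholds, the error has a one-sided Fr\'echet limit at an explicit rate slower than $\sqrt n$. We find the limit law in all remaining cases as well. Iteratively reweighted least squares for the $L^p$ loss has a corresponding threshold at $p=(3-\sqrt5)/2$. A small change of the EM weights removes both thresholds.
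\end{abstract}

\maketitle
\thispagestyle{empty}

\section{Introduction}

The generalized asymmetric Laplace (GAL), or variance-gamma, distribution is the law of
\begin{equation}\label{eq:VG}
Y=\delta+\mu X+\sigma\sqrt X Z,
\end{equation}
where $Z$ is standard normal and $X$ is an independent gamma variable with shape $\alpha$ and rate $\beta$. Since \cite{VG} it has been a standard model for asset returns, with $X$ playing the role of a random variance; see \cite{Book,Survey}.

Kozubowski, Sarantsev and Spiker \cite{KSS} studied the case in which $X$ is recorded together with $Y$. Maximum likelihood then becomes least squares with weights $1/X_i$. For $\alpha<1$, a few enormous weights give the estimator of $\delta$ the fast rate $n^{1/(2\alpha)}$; see also \cite{Fast}. In most applications $X$ is hidden. As noted in \cite{KSS}, the bivariate model then supplies the EM algorithm \cite{DLR,Protassov}, which repeats the same regression with $1/X_i$ replaced by its conditional expectation. It is natural to ask how much of the accuracy survives.

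For $1/2<\alpha<1$ the density is bounded and has a cusp at $\delta$. The classical theory of such densities \cite{Rao,IH} concerns the global maximizer of the likelihood and Bayes estimators. The theory of leave-one-out likelihood for unbounded densities \cite{PW} also concerns a global maximizer. The algorithm, however, can stop at any of the $n$ observations. Nitithumbundit and Chan noted the blow-up of the EM weights, proposed capping them \cite{NC1} or adding a search over nearby observations \cite{NC2}, and studied these remedies by simulation. Statistical guarantees for EM such as \cite{BWY,Dwivedi} compare the sample iteration with its population version. Here the weights have infinite mean, and the population iteration does not move. The same difficulty occurs in iteratively reweighted least squares (IRLS) for the $L^p$ loss with $p<1$, where local convergence results are available for smoothed versions \cite{Chaudhury,Peng}. We know of no earlier result that identifies the point at which these iterations stop on a random sample.

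In this work we find that point for the location parameter. Our contributions are the following.

\begin{itemize}
\item We obtain the limit law of the EM estimator for every $\alpha\in(1/2,1)$, in Theorems \ref{thm:eff}--\ref{thm:crit}. Consistency and efficiency begin, respectively, above
\begin{equation}\label{eq:thresholds}
\alpha_1=\frac{5-\sqrt5}{4}\approx0.691,\qquad \alpha_2=\frac{5-\sqrt3}{4}\approx0.817.
\end{equation}
Neither is the value $3/4$ above which the Fisher information is finite.

\item A good starting value does not remove the second threshold. For $3/4<\alpha<\alpha_2$, the algorithm returns a discretized $\sqrt n$-consistent starting value unchanged to first order (Theorem \ref{thm:warm}).

\item The first threshold persists for data from other distributions, and for IRLS it becomes $p=(3-\sqrt5)/2$ (Theorem \ref{thm:general}). Damping the weights of the observations within $1/n$ of the current iterate removes both thresholds (Proposition \ref{prop:damp}).
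\end{itemize}

Section \ref{sec:basic} collects properties of the distribution. Section \ref{sec:est} describes the algorithm and explains where the thresholds come from. The main theorems are in Section \ref{sec:asymp}, and Section \ref{sec:other} treats other data and other weights. The longer proofs are in the Appendix.

\section{Generalized Laplace Distribution: Basic Properties}\label{sec:basic}

After rescaling the data we may take $\sigma=1$. Throughout, $1/2<\alpha<1$ and
\[
a=2-2\alpha\in(0,1),\qquad \nu=\alpha-\tfrac12,\qquad \gamma=\sqrt{2\beta+\mu^2}.
\]
The values $\alpha_1$ and $\alpha_2$ correspond to $a^2+a=1$ and $a^2+a=1/2$. Facts about the Bessel function $K_\nu$ are taken from \cite[Chapter 10]{Handbook}.

\subsection{The density and the weights}
The density of $Y-\delta$ is $f(x)=e^{\mu x}f_0(|x|)$, where $f_0(x)$ is proportional to $x^\nu K_\nu(\gamma x)$. Given $Y$, the variable $X$ is generalized inverse Gaussian \cite[Section 2.1]{KSS}, and
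\begin{equation}\label{eq:w}
w(x):=\E[X^{-1}\mid Y-\delta=x]=\frac{\gamma K_{1-\nu}(\gamma|x|)}{|x|K_\nu(\gamma|x|)}.
\end{equation}
Put $\phi(x)=xw(x)$ and $\psi=\phi-\mu$. Then $\phi=-f_0'/f_0$ on $(0,\infty)$, and $\psi=-f'/f$.

\begin{lemma}\label{lem:w}
The function $w$ is positive and even. It extends holomorphically from $(0,\infty)$ to the sector $|\arg x|<\pi/4$, where
\[
|w(x)|\le C\bigl(|x|^{-1-a}+|x|^{-1}\bigr),\qquad w(x)=c_0x^{-1-a}\bigl(1+O(|x|^{1-a})\bigr)\quad(x\to0),
\]
with $c_0>0$. Moreover, for some constants $c_1,c_2$,
\begin{equation}\label{eq:riccati}
\phi'+aw=c_1\phi^2+c_2\quad\text{on }\R\setminus\{0\}.
\end{equation}
\end{lemma}

\begin{proof}
The function $K_\nu$ has no zeros in the right half-plane. The expansions of $K_\nu$ and $K_{1-\nu}$ at zero and infinity give the bounds, with $c_0=2^a\gamma^{1-a}\Gamma(1-\nu)/\Gamma(\nu)$. Bessel's equation reads $f_0''+(a/x)f_0'=\gamma^2f_0$. This is \eqref{eq:riccati} with $c_1=1$ and $c_2=-\gamma^2$.
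\end{proof}

\subsection{The mean score and Fisher information}
Let $M(t)=\E\psi(Y-t)$. The Fisher information $\mathcal I=\int\psi^2f$ is finite exactly when $a<1/2$, that is, $\alpha>3/4$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:M}
The function $M$ is continuous, positive for $t<\delta$, and negative for $t>\delta$. If $a<1/2$, it is continuously differentiable and $M'(\delta)=-\mathcal I$. As $r\downarrow0$, for a constant $C>0$,
\[
M(\delta-r)\sim Cr\log(1/r)\quad\text{if }a=\tfrac12,\qquad M(\delta-r)\sim Cr^{2-2a}\quad\text{if }\tfrac12<a<\tfrac23.
\]
\end{lemma}

\section{Parameter Estimation}\label{sec:est}

\subsection{The EM iteration}
Let $Y_1,\ldots,Y_n$ be a random sample from \eqref{eq:VG}, with density $g=f(\cdot-\delta)$. With the other parameters fixed, the EM iteration for $\delta$ is
\begin{equation}\label{eq:EM}
t_{k+1}=\frac{\sum_iw(Y_i-t_k)Y_i-n\mu}{\sum_iw(Y_i-t_k)}=t_k+\frac{\sum_i\psi(Y_i-t_k)}{\sum_iw(Y_i-t_k)}.
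\end{equation}
The right-hand side extends continuously to the observations, which are fixed points.

\begin{lemma}
For every starting value $t_0$, the limit $\hat\delta_n=\lim_kt_k$ exists.
\end{lemma}

\begin{proof}
We may assume that no iterate is an observation. By the EM ascent inequality \cite{DLR}, a step raises the log-likelihood by at least $\frac12(t_{k+1}-t_k)^2\sum_iw(Y_i-t_k)$. The log-likelihood is continuous and tends to $-\infty$ at infinity. So the iterates are bounded and their increments tend to zero. Their limit points therefore form an interval of fixed points. Between observations, fixed points are zeros of a nonconstant analytic function. Hence the interval is a single point.
\end{proof}

\subsection{Capture by an observation}
The following heuristic explains our results. The denominator in \eqref{eq:EM} is dominated by the nearest observations and has order $n^{1+a}$. The numerator is about $nM(t_k)$. So about $n^a$ steps are needed to travel a fixed distance, and each step jumps over many observations. An observation captures the iteration if an iterate lands so close to it that its own score exceeds $nM$. This happens within a distance of order $n^{-1/a}$, so the chance of capture should be of order $n^{1-1/a}$ per step. The total hazard is then of order
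\[
N_n=n^{1+a-1/a},
\]
which tends to zero exactly when $\alpha>\alpha_1$. The precise hazard at $t$ will be $N_nh(t)$, where
\begin{equation}\label{eq:h}
h(t)=\frac2\kappa\,g(t)^{2+a}\Bigl(\frac{c_0}{|M(t)|}\Bigr)^{1+1/a},\qquad
\kappa=\frac{\Gamma(2+a)}{\bigl[2\Gamma\bigl(a/(1+a)\bigr)\bigr]^{1+a}}.
\end{equation}
Here $\kappa=\E[1/V_*]$, where $V_*$ is the sum of $|x|^{-1-a}$ over a unit Poisson process on $\R$. This follows by integrating the stable Laplace transform $\E e^{-sV_*}=\exp\{-2\Gamma(a/(1+a))s^{1/(1+a)}\}$ over $s>0$.

The heuristic treats each landing as independent of the nearby observations, and this is what needs proof. The iteration is deterministic and strongly expanding, and every iterate depends on the whole sample, including the observations not yet reached.

\section{Asymptotic Distributions of the Estimators}\label{sec:asymp}

In the first four theorems the starting value $t_0<\delta$ is fixed. The case $t_0>\delta$ follows by reflection. We begin with the regular case.

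\begin{theorem}\label{thm:eff}
If $\alpha_2<\alpha<1$, then $\sqrt n(\hat\delta_n-\delta)\dto\mathcal N(0,\mathcal I^{-1})$.
\end{theorem}

For $\alpha_1<\alpha\le\alpha_2$, define $r_n>0$ and $\xi>0$ by
\[
N_n\int_{t_0}^{\delta-r_n}h(t)\,dt=1,\qquad
\xi=\begin{cases}1/a,&\alpha\ge3/4,\\(2-a-2a^2)/a,&\alpha<3/4.\end{cases}
\]
By Lemma \ref{lem:M}, the function $r\mapsto\int_{t_0}^{\delta-r}h$ is regularly varying at zero with index $-\xi$, and
\begin{equation}\label{eq:rn}
r_n\sim\mathrm{const}\cdot\begin{cases}
n^{-(1-a-a^2)},&3/4<\alpha\le\alpha_2,\\
n^{-1/4}(\log n)^{-3/2},&\alpha=3/4,\\
n^{-(1-a-a^2)/(2-a-2a^2)},&\alpha_1<\alpha<3/4.
\end{cases}
\end{equation}
Let $F_\xi$ be a Fr\'echet variable: $\PP(F_\xi\le x)=\exp(-x^{-\xi})$ for $x>0$.

\begin{theorem}\label{thm:frechet}
If $\alpha_1<\alpha<\alpha_2$, then $(\delta-\hat\delta_n)/r_n\dto F_\xi$. Here $r_n\to0$ and $\sqrt n\,r_n\to\infty$.
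\end{theorem}

Below the first threshold, the algorithm moves less and less as the sample grows.

\begin{theorem}\label{thm:frozen}
If $1/2<\alpha<\alpha_1$, then $N_n\to\infty$ and
\begin{equation}\label{eq:exp}
N_nh(t_0)(\hat\delta_n-t_0)\dto\mathrm{Exp}(1).
\end{equation}
\end{theorem}

The two boundary values have their own limit laws.

\begin{theorem}\label{thm:crit}
If $\alpha=\alpha_1$, then $\hat\delta_n$ converges in distribution to the law on $(t_0,\delta)$ with survival function $\exp(-\int_{t_0}^th)$. If $\alpha=\alpha_2$, then
\[
\sqrt n(\hat\delta_n-\delta)\dto\mathcal I^{-1/2}Z-r_*F_\xi,\qquad r_*=\lim\sqrt n\,r_n\in(0,\infty),
\]
where $Z\sim\mathcal N(0,1)$ is independent of $F_\xi$.
\end{theorem}

\begin{Remark}
The proofs show that for $\alpha\le\alpha_2$, the estimator $\hat\delta_n$ equals one of the observations with probability tending to one.
\end{Remark}

In practice the algorithm is often started at a moment estimator. We use Le Cam's device of rounding the preliminary estimator to a grid; see \cite[Section 5.7]{vdV}.

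\begin{theorem}\label{thm:warm}
Let $t_0$ be a $\sqrt n$-consistent estimator of $\delta$ with values in $n^{-1/2}\mathbb Z$, possibly computed from the same sample. If $\alpha_2<\alpha<1$, then $\sqrt n(\hat\delta_n-\delta)\dto\mathcal N(0,\mathcal I^{-1})$. If $3/4<\alpha<\alpha_2$, then $\sqrt n(\hat\delta_n-t_0)\to0$ in probability.
\end{theorem}

Table \ref{table:rates} compares three rates. As $\alpha$ decreases, the sample permits faster estimation of $\delta$, while the EM estimator becomes slower.

\begin{table}[ht]
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $\alpha=0.9$ & $\alpha=0.8$ & $\alpha=0.7$ & $\alpha=0.6$\\ \hline
$X$ observed \cite{KSS} & 0.556 & 0.625 & 0.714 & 0.833\\ \hline
$X$ hidden, classical rate \cite{Rao,IH} & 0.500 & 0.500 & 0.556 & 0.714\\ \hline
$X$ hidden, EM from a fixed start & 0.500 & 0.440 & 0.059 & inconsistent\\ \hline
\end{tabular}
\vspace{0.3cm}
\caption{Exponents $e$ for which the error in $\delta$ has order $n^{-e}$.}
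\label{table:rates}
\end{table}

\section{Other Data and Other Weights}\label{sec:other}

\subsection{Misspecified models and the $L^p$ loss}
With $w(x)=|x|^{p-2}$ and $\mu=0$, the iteration \eqref{eq:EM} is IRLS for minimizing $\sum_i|Y_i-t|^p$. For $0<p<1$, this weight has the properties in Lemma \ref{lem:w}, with $a=1-p$, $c_0=1$ and $c_1=c_2=0$. For a sample from any density $g$, define $M$ and $h$ as before.

\begin{theorem}\label{thm:general}
Let $w$ have the properties in Lemma \ref{lem:w}. Let $g$ be a bounded density with $\int e^{c|x|}g(x)\,dx<\infty$ for some $c>0$. Suppose that $g$ is positive and Lipschitz in a neighborhood of $[t_0,t_1]$, where $t_0<t_1$, and that $M>0$ on $[t_0,t_1]$.

If $a<(\sqrt5-1)/2$, then with probability tending to one some iterate exceeds $t_1$. If $a>(\sqrt5-1)/2$, then with probability tending to one the iterates converge to an observation $\hat\delta_n$, and \eqref{eq:exp} holds. For the $L^p$ loss, these cases are $p>(3-\sqrt5)/2$ and $p<(3-\sqrt5)/2$.
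\end{theorem}

\subsection{Damped weights}
Modifying the largest weights is an established remedy \cite{NC1,PW}. The next result shows that a modification at distances below $1/n$ is enough.

\begin{proposition}\label{prop:damp}
For a sample from \eqref{eq:VG}, replace $w(x)$ in the middle expression of \eqref{eq:EM} by $w(x)\min(1,n^2x^2)$. Fix $t_0$, and let $\tilde\delta_n$ be any measurably chosen limit point of the iterates. Then $\tilde\delta_n$ is consistent for all $\alpha\in(1/2,1)$. If $\alpha>3/4$, then $\sqrt n(\tilde\delta_n-\delta)\dto\mathcal N(0,\mathcal I^{-1})$.
\end{proposition}

\subsection{Interpretation}
For sharply peaked return distributions, numerical convergence of \eqref{eq:EM} does not show that the location has been estimated well. For $\alpha<\alpha_2$, the leading error is a bias toward the starting value. Our results are asymptotic and concern the location update with the other parameters fixed. The simultaneous update of all parameters, and the case $\alpha\le1/2$ of an unbounded likelihood, are not covered.

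\section{Appendix}

We take $\delta=0$ from now on.

\subsection{Proof of Lemma \ref{lem:M}}
Continuity holds because $\psi\in L^1+L^\infty$ and $f\in L^1\cap L^\infty$. Also $M(0)=0$. By \cite[(10.32.8)]{Handbook}, $f_0(x)$ is proportional to $\int_1^\infty e^{-\gamma xs}(s^2-1)^{-\nu-1/2}ds$. Hence $f_0$ is log-convex, and $\phi>\gamma>|\mu|$ on $(0,\infty)$. The positive measures $d\pi_\pm=(\phi\mp\mu)e^{\pm\mu x}f_0\,dx$ on $(0,\infty)$ have tails $e^{\pm\mu x}f_0(x)$. For $r>0$,
\[
e^{\mu r}M(-r)=\int\frac{f_0(|x-r|)}{f_0(x)}\,d\pi_+-\int\frac{f_0(x+r)}{f_0(x)}\,d\pi_-.
\]
The first ratio exceeds the second, which is nondecreasing in $x$. If $\mu\ge0$, then $\pi_+$ has the same mass as $\pi_-$ and no smaller tails, so the difference is positive.

Let $\mu<0$. On $(r,\infty)$, the first integral is at least $e^{(\gamma+\mu)r}f_0(r)$ and the second is at most $e^{-(\gamma+\mu)r}f_0(r)$. On $(0,r)$, the first integrand with respect to $dx$ is the larger one, because $f_0(r-x)\ge e^{2\gamma x}f_0(r+x)$. So again $M(-r)>0$. Reflection gives $M(r)<0$.

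By Fubini's theorem, $M$ is absolutely continuous and
\[
M'(t)=\int\psi(x)f'(x+t)\,dx=-\int\psi(x)\psi(x+t)f(x+t)\,dx.
\]
If $a<1/2$, then $\psi\in L^2+L^\infty$ and $f'\in L^1\cap L^2$, so $M'$ is continuous and $M'(0)=-\mathcal I$. In general, the part of the integral away from zero stays bounded as $t\to0$, and $\psi(x)\sim c_0\operatorname{sgn}(x)|x|^{-a}$ near zero. For $a=1/2$ this gives $M'(t)\sim-2c_0^2f(0)\log(1/|t|)$. For $a>1/2$, rescaling $x$ by $|t|$ and dominated convergence give
\[
M'(t)\sim-c_0^2f(0)\bigl[2\mathrm B(1-a,2a-1)-\mathrm B(1-a,1-a)\bigr]|t|^{1-2a}.
\]
The bracket is positive for $a<2/3$, since then $2a-1<1-a$. Integration completes the proof. \qed

\subsection{A general capture theorem}
Let $w$ have the properties in Lemma \ref{lem:w}. We measure distances in units of $1/n$. Put $y_i=nY_i$, $u_k=nt_k$, $w_n(x)=c_0^{-1}n^{-1-a}w(x/n)$ and $\phi_n(x)=xw_n(x)$. We call the $y_i$ \emph{points} and the $u_k$ \emph{positions}. The iteration becomes $u_{k+1}=u_k+s(u_k)$, where
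\[
s=\frac SW,\qquad S(u)=\sum_i\phi_n(y_i-u)-\frac{\mu n^{1-a}}{c_0},\qquad W(u)=\sum_iw_n(y_i-u).
\]
Define $S^\circ$ as $S$, with $\phi_n(x)\min(1,x^2)$ in place of $\phi_n(x)$. We use three scales:
\[
m=\lceil(\log\log n)^2\rceil,\qquad\ell=\exp\{(\log n)^{1/3}\},\qquad\Lambda=\exp\{(\log n)^{1/2}\}.
\]
Constants $c,C>0$ may change from line to line, and $n$ is always large. We write $x\lesssim y$ if $x\le\exp\{(\log\log n)^C\}\,y$. The $m$th power of such a factor is still $\ell^{o(1)}$. Similarly, $\ell^{Cm}=\Lambda^{o(1)}$ and $\Lambda^{Cm}=n^{o(1)}$. A quantity is \emph{negligible} if it is eventually smaller than every power of $1/n$.

By Lemma \ref{lem:w} and Cauchy's estimates, for $|\arg x|\le\pi/6$ and $j=0,1,2$,
\begin{equation}\label{eq:kernel}
\begin{aligned}
|\phi_n^{(j)}(x)|&\lesssim|x|^{-a-j}&&\text{if }|x|\le3n\log^2n,\\
\phi_n^{(j)}(x)&=(x^{-a})^{(j)}\bigl(1+O(n^{-c})\bigr)&&\text{if }|x|\le\Lambda^2.
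\end{aligned}
\end{equation}
Let $d(u)$ be the distance from $u$ to the nearest point. Let $V(u)$ be the sum of $|y_i-u|^{-1-a}$ over the points within $\sqrt\ell$ of $u$. A point is \emph{isolated} if no other point is within $1/\ell$ of it.

For each $n$, take a deterministic interval $J=[u_0,u_*]\subset[-Cn,Cn]$ and a deterministic continuous function $\lambda$ on $J$, with $n^c\le\lambda\le n^{1-c}$. Let $J^+$ be the union of the intervals $[u-\ell\lambda(u),u+\ell\lambda(u)]$, $u\in J$. Put $g_n(u)=g(u/n)$, where $g$ is continuous and positive on a fixed compact interval containing $J^+/n$.

Suppose that $\y=(y_1,\ldots,y_n)$ has a density $p_n$. Suppose that on a set $\Omega$ with negligible $\PP(\Omega^c)$, the following hold uniformly in $\y\in\Omega$ and $u\in J$.
\begin{itemize}
\item[(A1)] The points are distinct and $|y_i|\le n\log^2n$. Every unit interval contains at most $\log^2n$ points. Every interval of length $\log^2n$ in $J^+$ contains a point.
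\item[(A2)] $S^\circ(v)=(1+o(1))\lambda(u)$ for $|v-u|\le\ell\lambda(u)$.
\item[(A3)] The interval $[u-\ell,u+\ell]$ contains $(2+o(1))\ell g_n(u)$ points, of which at most $\log^5n$ are not isolated. The average of $1/V$ over it is $(1+o(1))\kappa g_n(u)^{-1-a}$.
\item[(A4)] $p_n(\y')/p_n(\y)=1+o(1)$ whenever $\y'$ arises from $\y$ by moving points within $J^+$ and $\|\y'-\y\|_1\le\Lambda^2$.
\end{itemize}
Define the capture radius, capture probability, mean step and cumulative hazard by
\[
\rho=\lambda^{-1/a},\qquad q=2g_n\rho,\qquad\bar s=\kappa\lambda g_n^{-1-a},\qquad H(u)=\int_{u_0}^u\frac{q(v)}{\bar s(v)}\,dv.
\]

\begin{theorem}\label{thm:capture}
Under {\rm(A1)--(A4)}, there is a random variable $u_{\rm cap}\in J\cup\{\infty\}$ such that
\[
\sup_{u\in J}\bigl|\PP(u_{\rm cap}>u)-e^{-H(u)}\bigr|\to0.
\]
If $u_{\rm cap}<\infty$, the positions converge to a point within distance $1$ of $u_{\rm cap}$. The probability that $u_{\rm cap}=\infty$ and no position lies in $(u_*,u_*+\ell\lambda(u_*)]$ tends to zero.
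\end{theorem}

The proof occupies the next four subsections.

\subsection{Steps, runs and landings}
Work on $\Omega$. Let $u\in J$ and $|v-u|\le6m\Lambda$. Write $\lambda,\rho$ for the values at $u$, and $d,s,S,W,V$ for the values at $v$. By (A1) and \eqref{eq:kernel},
\begin{equation}\label{eq:basic}
\tfrac12d^{-1-a}\le W\lesssim d^{-1-a},\qquad W=(1+o(1))V,\qquad|S-S^\circ|\lesssim d^{-a}.
\end{equation}
Put $b=\lambda d^{1+a}=d(d/\rho)^a$. Call $v$ \emph{outer} if $d\ge\sqrt\ell\,\rho$. Then $d^{-a}\le\ell^{-a/2}\lambda$, so (A2) gives
\begin{equation}\label{eq:outer}
s=(1+o(1))\lambda/V,\qquad b\lesssim s\lesssim b,\qquad s\ge\ell^{a/4}d.
\end{equation}
Next let $v=y^*+x$, where $y^*$ is an isolated point and $0<|x|\le\ell^{-2}$. The contribution of $y^*$ to $xW+S$ cancels, and $|xW+S-S^\circ|\lesssim\ell$. Hence
\begin{equation}\label{eq:inner}
W=(1+o(1))|x|^{-1-a},\qquad\frac{x+s}\rho=(1+o(1))\Bigl|\frac x\rho\Bigr|^{1+a}.
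\end{equation}
Choose $\eta=\eta_n\to0$, with $\eta\ge1/\log n$, so slowly that the errors in \eqref{eq:inner} are $o(\eta)$.

A step is \emph{long} if $s\ge\Lambda$, and \emph{short} otherwise. Time $k$ is a \emph{landing} if $k=0$ or the preceding step is long. The \emph{run} starting at a landing $k$ consists of the positions from $u_k$ up to, but not including, the next landing. It \emph{fails} if it has more than $m$ positions, or if at one of them
\begin{equation}\label{eq:fail}
s\le0\quad\text{or}\quad W\ge[(1+\eta)\rho(u_k)]^{-1-a}.
\end{equation}
Let $A_k$ be the event that $k$ is a landing, $u_k\in J$, and no earlier run has failed. It is empty for $k>n$. Both $A_k$ and $u_0,\ldots,u_k$ are determined by the values $S(u_j),W(u_j)$, $j<k$. We call these values the \emph{past}.

Consider a landing on $A_k\cap\Omega$, with $d=d(u_k)$ and $\rho=\rho(u_k)$. It is a \emph{capture} if $d\le(1-\eta)\rho$ and the nearest point is isolated. By \eqref{eq:inner}, the run then fails and the positions converge to that point. The landing is \emph{safe} if it is outer, or if $d\ge(1+2\eta)\rho$ and the nearest point is isolated. Set $u_{\rm cap}=u_k$ if there is a capture at time $k$, and $u_{\rm cap}=\infty$ if there is none.

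\subsection{Changing the sample without changing the past}
Moving a point near $u_k$ normally changes the whole path leading to $u_k$. We cancel this effect exactly by small motions of other points. Configuration-dependent shifts with a controlled Jacobian are familiar from the theory of Gibbs point processes; see \cite{Richthammer}.

Fix $k$, and put $I=[\lfloor u_k\rfloor-\Lambda/2,\lfloor u_k\rfloor+5m\Lambda)$. All estimates below are uniform in $k$.

\begin{lemma}\label{lem:past}
Let $E\subset A_k\cap\Omega$ be a Borel set, and let $R:E\to\R^n$ be a translation on each of countably many Borel pieces of $E$. Suppose that $R$ moves only the points in $I$, keeps them in $I$, and satisfies $\|R\y-\y\|_1\le\ell^2\Lambda$. Suppose also that, given $u_k$, the old values of these points are determined by their new values.

Then there is an injection $\Psi:E\to A_k$ which preserves the past, such that $\Psi\y$ and $R\y$ have the same points in $I$, and $\PP(\Psi E')=(1+o(1))\PP(E')$ uniformly over Borel $E'\subset E$.
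\end{lemma}

\begin{proof}
For $k=0$ take $\Psi=R$ and use (A4). Let $k\ge1$.

\emph{Step 1: the constraints.} The positions $u_0<\cdots<u_{k-1}$ form runs of at most $m$ positions, at least $\Lambda$ apart. For each run choose the smallest $D\in\{\ell^3,\ell^6,\ldots,\ell^{3m}\}$ such that none of its internal steps lies in $[D/\ell,D\ell)$. This is possible because there are at most $m-1$ such steps. Cutting the run at the steps of length at least $D\ell$ splits it into \emph{groups} of diameter at most $mD/\ell$.

Let $U(v)=\sum_i\phi_n(y_i-v)^2$. By \eqref{eq:riccati}, $aW-S'$ is an affine function of $U$, with coefficients independent of $\y$. So it suffices to preserve $S$, $S'$ and $U$ at each earlier position. Positions in a group can be extremely close, so we use divided differences. For a group $v_1<\cdots<v_r$, let $\zeta_0,\ldots,\zeta_{2r-1}$ be the list $v_1,v_1,\ldots,v_r,v_r$, and form
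\[
D^{a+e}S[\zeta_0,\ldots,\zeta_e]\quad(0\le e<2r),\qquad D^{2a+e}U[v_1,\ldots,v_{e+1}]\quad(0\le e<r).
\]
Holding the nodes fixed, collect these numbers for all groups in a vector
\[
Q(\y)=\mathrm{const}+\sum_i\mathbf q(y_i)\in\R^{3k}.
\]
Preserving $Q$ preserves the past.

Put $\bar v=\lfloor v_1\rfloor$. For $y\in J^+$ with $|y-\bar v|\ge D$, use Cauchy's formula for divided differences on the circle of radius $|y-\bar v|/4$ about $\bar v$. By \eqref{eq:kernel}, each coordinate $\mathbf q_*$ of $\mathbf q$ belonging to this group satisfies
\begin{equation}\label{eq:q}
D^j|\mathbf q_*^{(j)}(y)|\lesssim\bigl(D/|y-\bar v|\bigr)^{a+j},\qquad j=1,2.
\end{equation}
The $j$th most recent run is at least $j\Lambda/3$ from $I$. Since $\sum_jj^{-1-a}<\infty$,
\begin{equation}\label{eq:far}
\|\mathbf q'(y)\|_1\le\Lambda^{-1-a+o(1)},\qquad y\in I.
\end{equation}

\emph{Step 2: the corrections.} Fix a smooth $\chi_0:\R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. To a group of size $r$ attach the $3r$ vector fields
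\[
\chi(y)=\chi_0\bigl((y-\bar v-2^lD)/\log^2n\bigr),\qquad l=1,\ldots,3r.
\]
The supports of all $3k$ fields lie in $J$, are disjoint, and avoid $I$ and the earlier positions. For $\theta\in\R^{3k}$, let $\Phi_\theta$ move all points along each field $\chi$ for time $\theta_\chi$. The matrix $\mathbf A(\y)=\partial_\theta Q(\Phi_\theta\y)|_{\theta=0}$ has columns $\sum_i\chi(y_i)\mathbf q'(y_i)$. By (A1), $\sum_i\chi(y_i)\ge1$. Multiply each column by $D/\sum_i\chi(y_i)$, making it an average of $D\mathbf q'$ over the support of $\chi$.

Consider the diagonal block of one group. In Cauchy's formula, replace the nodes by $\bar v$, the kernel $\phi_n(x)$ by $x^{-a}$, and $y$ by $\bar v+2^lD$. The error is $\lesssim1/\ell$, and the entries become
\[
-a\frac{(1+a)_e}{e!}\,2^{-l(1+a+e)}\quad(e<2r),\qquad-2a\frac{(1+2a)_e}{e!}\,2^{-l(1+2a+e)}\quad(e<r),
\]
where $(\cdot)_e$ is the rising factorial. Up to row factors, this is a Vandermonde matrix. Its nodes $2^{-1-a-e}$ and $2^{-1-2a-e}$ are at least $c4^{-m}$ from zero and from each other, because $0<a<1$. By Lagrange's formula, its inverse has norm at most $e^{Cm^2}\lesssim1$.

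Outside the diagonal blocks, \eqref{eq:q} bounds each column sum. The other groups of the same run contribute $\lesssim\ell^{-1-a}$, and the other runs contribute at most $\Lambda^{-1-a+o(1)}$. A Neumann series now shows that the operator norm on $\ell^1$ satisfies
\begin{equation}\label{eq:inverse}
\|\mathbf A(\y)^{-1}\|\le\Lambda^{o(1)}.
\end{equation}
By \eqref{eq:q}, $\|\mathbf q'\|_1+\|\mathbf q''\|_1\lesssim1$ on the supports of the fields. The column of $\mathbf A(\Phi_\theta\y)$ belonging to $\chi$ depends on $\theta$ only through $\theta_\chi$. Therefore
\begin{equation}\label{eq:Alip}
\sum_{\text{all entries}}|\mathbf A(\Phi_\theta\y)-\mathbf A(\y)|\lesssim\|\theta\|_1.
\end{equation}

\emph{Step 3: the map.} The derivative of $\theta\mapsto Q(\Phi_\theta\y)$ is $\mathbf A(\Phi_\theta\y)$. By \eqref{eq:inverse} and \eqref{eq:Alip}, this map is injective on $\|\theta\|_1\le2\Lambda^{-a/2}$. By the contraction principle, the image of the open ball $\|\theta\|_1<\Lambda^{-a/2}$ contains a ball of radius $\Lambda^{-a/2-o(1)}$ about $Q(\y)$.

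The maps $R$ and $\Phi_\theta$ move different points, and $\|Q(R\y)-Q(\y)\|_1\le\Lambda^{-a+o(1)}$ by \eqref{eq:far}. So there is a unique $\theta$ with $\|\theta\|_1<\Lambda^{-a/2}$ such that
\begin{equation}\label{eq:theta}
Q(\Phi_\theta R\y)=Q(\y).
\end{equation}
Set $\Psi\y=\Phi_\theta R\y$. Suppose $\Psi\y=\Psi\y'$. Then $\y$ and $\y'$ have the same past, hence the same $I$, $Q$ and fields. They agree in $I$, so $\y'=\Phi_{\theta-\theta'}\y$. Since $Q(\y')=Q(\y)$, we get $\theta=\theta'$. Thus $\Psi$ is injective.

\emph{Step 4: the Jacobian.} Split $E$ into countably many pieces on which the grouping, the fields and the translation $R$ are constant. Freeze these, and treat the nodes $\mathbf u=(u_1,\ldots,u_k)$ as free variables. By the implicit function theorem, \eqref{eq:theta} locally defines a map $\Psi_{\mathbf u}\y$, smooth in $(\y,\mathbf u)$.

Let $\mathsf Z$ be the $n\times3k$ matrix $(\chi(y_i))$. For fixed $\mathbf u$, the derivative of $\Psi_{\mathbf u}$ is $(\partial_\y\Phi_\theta)(\mathrm{Id}+\mathsf Z\,\partial_\y\theta)$. Differentiating \eqref{eq:theta} along the columns of $\mathsf Z$ gives $\mathbf A(\Psi\y)(\mathrm{Id}+\partial_\y\theta\,\mathsf Z)=\mathbf A(\y)$. Hence
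\begin{equation}\label{eq:jac}
\det\partial_\y\Psi_{\mathbf u}=\det(\partial_\y\Phi_\theta)\,\frac{\det\mathbf A(\y)}{\det\mathbf A(\Psi\y)}=1+o(1).
\end{equation}
Here we used $|\log\det\partial_\y\Phi_\theta|\lesssim\|\theta\|_1$, the bounds \eqref{eq:inverse} and \eqref{eq:Alip}, and the inequality $|\det(\mathrm{Id}+\mathbf B)-1|\le\exp(\sum|\mathbf B_{ij}|)-1$.

The dependence of $\mathbf u$ on $\y$ does not change this determinant. Indeed, let
\[
\epsilon_j=u_{j+1}-u_j-S(u_j)/W(u_j),\qquad j<k.
\]
The change of coordinates $(\y,\mathbf u)\mapsto(\y,\boldsymbol\epsilon)$ has a triangular derivative with unit diagonal. The map $(\y,\mathbf u)\mapsto(\Psi_{\mathbf u}\y,\mathbf u)$ has Jacobian \eqref{eq:jac} and preserves $\boldsymbol\epsilon$. Its restriction to $\boldsymbol\epsilon=0$, which is $\Psi$, therefore has the same Jacobian. The change of variables formula and (A4) complete the proof.
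\end{proof}

It follows that a landing is uniformly distributed relative to the nearby points.

\begin{corollary}\label{cor:uniform}
Let $F(v)\in[0,n]$ be a function of the past and of the set $\{y_i-v:|y_i-v|\le\ell\}$, vanishing outside $A_k$. Up to a negligible error,
\[
\E F(u_k)=(1+o(1))\,\E\Bigl[\frac1{2\ell}\int_{-\ell}^\ell F(u_k+z)\,dz\Bigr].
\]
\end{corollary}

\begin{proof}
For $|z|\le\ell$, let $R$ shift the points in $I$ by $z$, modulo the length of $I$. By (A1), Lemma \ref{lem:past} applies with $E=A_k\cap\Omega$. On $E$ we have $F(u_k+z)\circ\Psi=F(u_k)$. Thus $\E[1_\Omega F(u_k)]\le(1+o(1))\E F(u_k+z)$. The shift by $-z$ gives the same inequality with $u_k$ and $u_k+z$ exchanged. Average over $z$.
\end{proof}

\subsection{Chains of short steps}
Corollary \ref{cor:uniform} controls captures immediately after a long step. The next lemma shows that failures reached through short steps are much rarer.

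\begin{lemma}\label{lem:short}
The probability that $A_k\cap\Omega$ holds, the landing is safe, and its run fails is at most $n^{-c}\,\E[1_{A_k}\rho(u_k)]$, up to a negligible error.
\end{lemma}

\begin{proof}
Write $v_j=u_{k+j}$, $s_j=s(v_j)$, $d_j=d(v_j)$ and $b_j=\lambda d_j^{1+a}$, with $\lambda,\rho$ taken at $u_k$. Call an index $j\ge1$ \emph{fresh} if $d_j\le s_{j-1}/4$.

\emph{Step 1: how a safe run can fail.} Suppose $v_0$ is not outer. Then \eqref{eq:inner} applies until the first outer position. During this initial phase \eqref{eq:fail} does not hold, $d_{j+1}=(1+o(1))b_j$, and $0<s_j\le2d_{j+1}$. In particular, $j+1$ is not fresh. At an outer position \eqref{eq:fail} does not hold either, by \eqref{eq:basic} and \eqref{eq:outer}. In both phases, if $j+1$ is not fresh, then
\begin{equation}\label{eq:growth}
b_j\lesssim d_{j+1},\qquad d_{j+1}/\rho\ge(d_j/\rho)^{1+a/2}.
\end{equation}
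Here $\log(d_j/\rho)$ lies between $1/\log n$ and $C\log n$. So there are at most $C\log\log n$ consecutive indices that are not fresh.

Let $K=\lceil(1+a)/a\rceil$. A failing run must therefore reach a fresh index that is not outer, or reach its $K$th fresh index and make a short step from it. Stop at the first such index, which is less than $m$. Let $j_1<\cdots<j_r$ be the fresh indices up to it, so that $1\le r\le K$, and put $j_0=0$.

A short step from an outer position implies $d_j\le\lambda^{-1/(1+a)}n^{o(1)}$, by \eqref{eq:outer}. A position that is not outer has the smaller bound $d_j<\sqrt\ell\,\rho$. In either stopping case,
\begin{equation}\label{eq:product}
\prod_{l=0}^r\max(d_{j_l},\rho)\le\lambda^{-1/(1+a)}\rho\,n^{o(1)}\le n^{-c}\rho.
\end{equation}
Call $[j_l,j_{l+1})$ the $l$th \emph{stretch}. Along a stretch $d_j$ increases, and its last position is outer. By \eqref{eq:outer} and \eqref{eq:growth}, for $j$ in the $l$th stretch,
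\begin{equation}\label{eq:stretch}
s_j\lesssim b_j,\qquad\sum_{j_l\le i<j}b_i\lesssim d_j,\qquad\sum_{j_l\le i<j_{l+1}}b_i\lesssim s_{j_{l+1}-1}<\Lambda,\qquad s_{j_{l+1}-1}\ge\ell^{a/4}d_j.
\end{equation}

\emph{Step 2: shifting blocks of points.} Put $\tau_0=v_0-\Lambda/4$, and $\tau_l=(v_{j_l-1}+v_{j_l})/2$ for $1\le l\le r$. Let $\tau_{r+1}$ be the first point in $[v_0+3m\Lambda,v_0+4m\Lambda]$ followed by a gap longer than $1/\ell$. It exists by (A1). The $l$th \emph{block} consists of the points in $(\tau_l,\tau_{l+1}]$. By freshness and \eqref{eq:stretch}, it contains the point $y_l^*$ nearest to $v_{j_l}$.

Define the \emph{type} of the configuration to consist of:
\begin{itemize}
\item the indices $j_1,\ldots,j_r$;
\item the ranks, among the points in $I$, of the $y_l^*$ and of the endpoints of the blocks;
\item for each $j\le j_r$, the number of points in $I$ to the left of $v_j$, and $\lfloor\log_2\max(d_j,\rho)\rfloor$.
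\end{itemize}
There are at most $\Lambda^{Cm}=n^{o(1)}$ types. It suffices to prove the lemma for the event $E$ of one type.

Let $\Sigma=\{\z:0\le z_0\le\cdots\le z_r\le1/\ell\}$. For $\z\in\Sigma$, let $R_\z$ shift the $l$th block by $z_l$. This preserves the order of the points, so Lemma \ref{lem:past} applies and gives maps $\Psi_\z$. Average $\PP(E)\le2\PP(\Psi_\z E)$ over $\Sigma$, whose volume is $n^{-o(1)}$. We see that it suffices to prove, for each $\y'\in A_k\cap\Omega$, that
\begin{equation}\label{eq:volume}
\mathcal Z=\{\z\in\Sigma:\y'\in\Psi_\z E\}\quad\text{has volume at most }Cn^{-c}\rho.
\end{equation}

Assume $\mathcal Z$ is not empty. The type identifies the blocks in $\y'$. For $\z\in\Sigma$, shift them by $-z_l$, and restore $Q$ by a correction $\Phi_{\theta(\z)}$ as in Step 3 of Lemma \ref{lem:past}. Call the result $\y(\z)$. It depends smoothly on $\z$, and $\|\partial\theta/\partial z_l\|_1\le\Lambda^{-a/2}$ by \eqref{eq:far}--\eqref{eq:Alip}. By uniqueness of the correction, $\y(\z)=\Psi_\z^{-1}\y'\in E$ for $\z\in\mathcal Z$.

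Define $x_l(\z)=v_{j_l}-y_l^*$, computed in $\y(\z)$, with the label of $y_l^*$ fixed by the type. By \eqref{eq:product}, $\mathbf x(\mathcal Z)$ lies in a box of volume at most $Cn^{-c}\rho$. So \eqref{eq:volume} follows once we show that $\mathbf x$ is injective on $\mathcal Z$ and has Jacobian $1+o(1)$ there.

\emph{Step 3: blocks that move with the positions.} Treat $\mathbf s=(s_j)_{j<j_r}$ as free variables, with $v_j=v_0+\sum_{i<j}s_i$. Let $F_j(\mathbf s,\z)$ be $S(v_j)/W(v_j)$ in the configuration $\y(\z)$. The actual steps solve $\mathbf s=\mathbf F(\mathbf s,\z)$.

Let $\Delta$ denote either the difference between the solutions at two elements of $\mathcal Z$, or an infinitesimal variation of $(\mathbf s,\z)$ at one such solution. Suppose $\Delta x_l=0$ for all $l$. This means that the $l$th block is displaced by $\Delta v_{j_l}$, where $\Delta v_0=0$. Put $e_j=|\Delta s_j|/b_j$ and $\bar e=\max_je_j$. We claim that
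\begin{equation}\label{eq:sens}
|\Delta F_j|/b_j\lesssim\max_{i<j}e_i+\ell^{-c}\bar e,
\end{equation}
where an empty maximum is zero.

Because the type is fixed, the values of $d_j$ in the two configurations agree within a factor of two, and each $y_i-v_j$ has the same sign in both. Let $D_i$ be the smaller of the two values of $|y_i-v_j|$. By \eqref{eq:kernel}, \eqref{eq:basic} and $s_j\lesssim b_j$,
\[
\frac{|\Delta F_j|}{b_j}\lesssim\sum_i\Bigl[\frac1{\lambda D_i^a}+\Bigl(\frac{d_j}{D_i}\Bigr)^{1+a}\Bigr]\frac{|\Delta(y_i-v_j)|}{D_i}.
\]
All displacements are $\lesssim\Lambda\bar e$. So the first term in the bracket, summed over $D_i\ge1$, contributes $\lesssim\Lambda\bar e/\lambda$. Since $d_j\ge\rho$, the rest of the bracket is at most
\[
\omega_i=(d_j/D_i)^{1+a}+1_{\{D_i<1\}}(d_j/D_i)^a.
\]
By (A1), $\sum_i\omega_i\lesssim1$, and the sum over $D_i\ge Ld_j$ is $\lesssim L^{-a}$ for $L\ge1$.

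The correction $\Phi_{\theta(\z)}$ moves only points with $D_i\ge\Lambda/3$, and adds $\lesssim\Lambda^{-a/2}\bar e$ to their ratios $|\Delta(y_i-v_j)|/D_i$. Apart from this, there are four cases. Let $j$ be in the $l$th stretch, and count the points to the left of all blocks as part of block $0$, which does not move.
\begin{itemize}
\item If $y_i$ is in block $l$, its displacement relative to $v_j$ involves only the steps from $j_l$ to $j-1$. By \eqref{eq:stretch}, the ratio is $\lesssim\max_{i'<j}e_{i'}$.
\item If $y_i$ is in a block $l'<l$, the steps of stretches $l',\ldots,l-1$ are involved as well. The segment from $y_i$ to $v_j$ contains at least half of the last step of each of these stretches. By \eqref{eq:stretch}, the same bound holds.
\item If $y_i$ is in a block $l'>l$, the steps from $j$ to $j_{l'}-1$ are involved. The segment from $v_j$ to $y_i$ contains at least half of the last step of each stretch $l,\ldots,l'-1$. So the ratio is $\lesssim\bar e$, and $D_i\ge\ell^{a/4}d_j/4$.
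\item If $y_i$ is to the right of all blocks, then $D_i\ge\Lambda$ and the ratio is $\lesssim\bar e$.
\end{itemize}
The points in the last two cases have total weight $\lesssim\ell^{-a^2/4}$. This proves \eqref{eq:sens}.

\emph{Step 4: injectivity and the Jacobian.} If two elements of $\mathcal Z$ have the same $\mathbf x$, then \eqref{eq:sens} holds with $\Delta F_j=\Delta s_j$. Iterating it at most $m$ times gives $\bar e\lesssim\ell^{-c}\bar e$. Hence $\bar e=0$, and the two elements coincide.

Finally, put $\mathbf P_{li}=1_{\{i<j_l\}}$. The derivative of $(\mathbf s,\z)\mapsto(\mathbf s-\mathbf F,\mathbf x)$ is
\[
\begin{bmatrix}\mathrm{Id}-\mathbf F_{\mathbf s}&-\mathbf F_\z\\ \mathbf P&\mathrm{Id}\end{bmatrix}.
\]
The matrix $\mathbf F_{\mathbf s}$ is strictly lower triangular. Computing the determinant by each of the two Schur complements shows that the Jacobian of $\z\mapsto\mathbf x(\z)$ equals $\det(\mathrm{Id}-\mathbf B)$, where $\mathbf B=\mathbf F_{\mathbf s}-\mathbf F_\z\mathbf P$. This $\mathbf B$ is the derivative of $\mathbf F$ in $\mathbf s$ with $\mathbf x$ held fixed. By \eqref{eq:sens}, $|\mathbf B_{ji}|b_i/b_j$ is $\lesssim1$ for $i<j$, and $\lesssim\ell^{-c}$ for $i\ge j$. Every permutation other than the identity uses an entry above the diagonal. Since the matrix has order at most $m$, we get $|\det(\mathrm{Id}-\mathbf B)-1|\lesssim\ell^{-c}$.
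\end{proof}

\subsection{Proof of Theorem \ref{thm:capture}}
First suppose that $H(u_*)$ is bounded. Continue $H$ beyond $u_*$ with constant slope, and cap it at $H(u_*)+1$. We omit negligible errors, which may be summed over $k\le n$.

Let $C_k$ be the event of a capture at time $k$. Let $B_k\subset A_k$ be the event that the run starting at $k$ fails. Put $\pi_k=\E[1_{A_k}q(u_k)]$. By (A3), the fraction of $[u_k-\ell,u_k+\ell]$ at which a landing would be a capture is $(1+o(1))q(u_k)$. The same is true of the fraction at which it would not be safe, because nonisolated points contribute $\lesssim\rho/\sqrt\ell$. Apply Corollary \ref{cor:uniform} and Lemma \ref{lem:short}. For $T_k=1_{A_k}$ and for $T_k=1_{A_k}e^{H(u_k)}$, we obtain
\begin{equation}\label{eq:kill}
\E[T_k1_{C_k}]=\E[T_kq(u_k)]+o(\pi_k),\qquad\PP(B_k\setminus C_k)=o(\pi_k).
\end{equation}
The events $C_k$ are disjoint, so $\sum_k\pi_k\le1+o(1)$.

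On $A_k\setminus B_k$, let $u_k^+$ be the position at the next landing. On $\Omega$ we have $u_k^+-u_k\lesssim\lambda$, where $\lambda=\lambda(u_k)$. If $d(u_k)>\lambda^{-1/2}$, then $u_k$ is outer and its step is long, by \eqref{eq:outer}, so the run does not fail. Hence, on $A_k\cap\Omega$,
\[
1_{B_k^c}(u_k^+-u_k)=(1+o(1))\frac\lambda{V(u_k)}+O(\ell\lambda)\,1_{\{d(u_k)\le\lambda^{-1/2}\}}.
\]
By (A3), the window averages of the two terms are $(1+o(1))\bar s(u_k)$ and $O(\ell\sqrt\lambda)=o(\lambda)$. By (A2), $H'=(1+o(1))q(u_k)/\bar s(u_k)$ on $[u_k,u_k^+]$, and $H$ increases by $o(1)$ there. Corollary \ref{cor:uniform} gives
\[
\E\bigl[1_{A_k\setminus B_k}\bigl(e^{H(u_k^+)}-e^{H(u_k)}\bigr)\bigr]=\E\bigl[1_{A_k}e^{H(u_k)}q(u_k)\bigr]+o(\pi_k).
\]
Together with \eqref{eq:kill}, this yields
\[
\E\bigl[1_{A_k\setminus B_k}e^{H(u_k^+)}-1_{A_k}e^{H(u_k)}\bigr]=o(\pi_k).
\]
Let $\mathcal E$ be the event that a landing $u^+>u_*$ is reached before any run fails. Summing over $k$, the expression inside the expectation telescopes to $1_{\mathcal E}e^{H(u^+)}-1$. On $\mathcal E\cap\Omega$ we have $u^+\le u_*+\ell\lambda(u_*)$ and $H(u^+)=H(u_*)+o(1)$. Thus $\PP(\mathcal E)=e^{-H(u_*)}+o(1)$. By \eqref{eq:kill}, the events $\mathcal E$ and $\{u_{\rm cap}=\infty\}$ differ by probability $o(1)$.

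The same argument applies to $[u_0,u]$ for any sequence $u\in J$ with $H(u)$ bounded. If $H(u)\to\infty$, monotonicity gives $\PP(u_{\rm cap}>u)\to0$. Passing to subsequences proves the theorem. \qed

\subsection{Regularity of random samples}
Let $\psi^\circ(x)=\phi(x)\min(1,n^2x^2)-\mu$ and $G(t)=n^{-1}\sum_i\psi^\circ(Y_i-t)$. Then $S^\circ(u)=c_0^{-1}n^{1-a}G(u/n)$.

\begin{lemma}\label{lem:sample}
Take a random sample from $f$, or from a density $g$ as in Theorem \ref{thm:general} with $J\subset[nt_0,nt_1]$. Outside an event of negligible probability, {\rm(A1)}, {\rm(A3)} and {\rm(A4)} hold, and
\begin{equation}\label{eq:G1}
|G(t)-M(t)|\le C(n^{-1/2}+n^{a-1})\log^2n
\end{equation}
uniformly on any fixed bounded interval. If $g=f$ and $a<1/2$, then for small $\varepsilon>0$ we also have
\begin{equation}\label{eq:G2}
|G(t)-G(0)-M(t)|\le n^{-1/2-2\varepsilon}\quad\text{for }|t|\le n^{-1/2}\log^3n.
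\end{equation}
\end{lemma}

\begin{proof}
The exponential tails, Chernoff's bound and a union bound give (A1) and the count of points in (A3). For the rest of (A3) it suffices to consider integer $u$. We may replace the sample by a Poisson process of intensity $g_n$, since conditioning on $n$ points increases probabilities by a factor $O(\sqrt n)$.

Two points within $1/\ell$ of each other share a cell in one of two staggered partitions of mesh $2/\ell$. Each partition has $O(\ell^2)$ relevant cells, which independently contain two or more points with probability $O(\ell^{-2})$. Except with negligible probability, at most $\log^2n$ cells do so. With (A1), this bounds the number of nonisolated points.

Under (A1), $1/V=\min(1/V,\log^4n)$ on the window. The mean of this truncated variable is $(1+o(1))\kappa g_n(u)^{-1-a}$. To see this, compare with homogeneous Poisson processes of intensities $(1\pm o(1))g_n(u)$, and use the integrable bound $d^{1+a}$. Its integrals over consecutive intervals of length $2\sqrt\ell$ form a $1$-dependent sequence. By Hoeffding's inequality, applied to even and odd terms, the window average deviates from its mean by more than $\ell^{-1/8}$ with negligible probability. This proves (A3).

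Condition (A4) is immediate if $g$ is positive and Lipschitz. For $g=f$, use $|(\log f)'(x)|\le C(1+|x|^{-a})$. The $\lesssim\Lambda^2$ points with $|y_i|\le2\Lambda^2$ each change $\log p_n$ by at most $C(\Lambda^2/n)^{1-a}$. The others together change it by at most $Cn^{a-1}\Lambda^2$.

Finally, $|\psi^\circ|\le Cn^a$, the function $\psi^\circ$ is $Cn^{1+a}$-Lipschitz, and $|\E G-M|\le Cn^{a-1}$. Also
\[
\E\psi^\circ(Y-t)^2\le C(1+n^{2a-1})\log n,
\]
and for $a<1/2$ and $|t|\le1$, splitting the integral at $|Y|=2|t|+2/n$ gives
\[
\E[\psi^\circ(Y-t)-\psi^\circ(Y)]^2\le C(|t|+1/n)^{1-2a}.
\]
Bernstein's inequality on a grid of mesh $n^{-3}$ gives \eqref{eq:G1} and \eqref{eq:G2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}, and of Theorems \ref{thm:frechet}--\ref{thm:crit} for $\alpha\le3/4$}
Take $\lambda(u)=c_0^{-1}n^{1-a}M(u/n)$. Substitution gives
\begin{equation}\label{eq:Hh}
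H(nt)=N_n\int_{t_0}^th.
\end{equation}
On a fixed compact interval where $M>0$, condition (A2) follows from \eqref{eq:G1} and continuity of $M$. So Theorem \ref{thm:capture} applies.

If $N_n\to0$, the iterates cross the interval with probability tending to one. If $N_n\to\infty$, then \eqref{eq:Hh} tends to $x$ at $t=t_0+x/(N_nh(t_0))$. Since $N_n=o(n)$, this gives \eqref{eq:exp}. Theorems \ref{thm:general} and \ref{thm:frozen} follow. For $\alpha=\alpha_1$ we have $N_n=1$, and $\int_{t_0}^0h=\infty$ by Lemma \ref{lem:M}. This proves the first part of Theorem \ref{thm:crit}.

Now let $\alpha_1<\alpha\le3/4$. Fix $x_0>0$ and take $J=[nt_0,-x_0nr_n]$. By regular variation and the definition of $r_n$, the minimum of $\lambda^{1+1/a}$ on $J$ has order $nr_n\ge\sqrt n$. So $\lambda\ge n^c$ on $J$, whereas \eqref{eq:G1} shows that $S^\circ(v)$ differs from $c_0^{-1}n^{1-a}M(v/n)$ by $O(\log^2n)$. For $u=nt\in J$ we have $|t|\ge n^{-1/2}$, and Lemma \ref{lem:M} gives
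\[
\ell\lambda(u)/|u|\le C\ell n^{-a}|t|^{1-2a}\log n\to0.
\]
Regular variation of $M$ now yields (A2). For $x\ge x_0$ we have $H(-xnr_n)\to x^{-\xi}$. Apply Theorem \ref{thm:capture} and let $x_0\downarrow0$. This proves Theorem \ref{thm:frechet} in this range. \qed

\subsection{Proof of Theorems \ref{thm:eff}, \ref{thm:frechet}, \ref{thm:crit} and \ref{thm:warm} for $\alpha>3/4$}
Now $a<1/2$, and the sampling error of the score matters. We condition on a slightly blurred version of it. Fix a small $\varepsilon>0$, let $L$ be an independent variable with density $e^{-|x|}/2$, and put
\[
G^*=G(0)+n^{-1/2-2\varepsilon}L,\qquad\tilde M=M+G^*.
\]
Since $\psi^\circ\to\psi$ in $L^2(f)$ and $\E G(0)=o(n^{-1/2})$, we have $\sqrt n\,G^*\dto\mathcal N(0,\mathcal I)$. Outside an event of negligible probability, $|G^*|\le Cn^{-1/2}\log^2n$. By Lemma \ref{lem:M}, on any fixed interval $[-C,C]$ the function $\tilde M$ then has a unique zero $\hat t$, and
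\begin{equation}\label{eq:that}
\sqrt n\,\hat t\dto\mathcal N(0,\mathcal I^{-1}),\qquad c\le\frac{\tilde M(t)}{\hat t-t}\le C.
\end{equation}
The ratio tends to $\mathcal I$ as $t\to0$ and $n\to\infty$. By \eqref{eq:G1} and \eqref{eq:G2}, outside an event of negligible probability,
\begin{equation}\label{eq:G3}
G(t)-\tilde M(t)=o\bigl(|t-\hat t|+n^{-1/2-\varepsilon}\bigr)\quad\text{uniformly on }[-C,C].
\end{equation}

Given $G^*$, the density of the sample acquires the factor $\exp\{-n^{1/2+2\varepsilon}|G^*-G(0)|\}$. A displacement as in (A4) changes $G(0)$ by at most $Cn^{a-1}\Lambda^2$. So (A4) remains true if $2\varepsilon<1/2-a$. By Markov's inequality, all exceptional events have negligible conditional probability, except for values of $G^*$ in a set of negligible probability.

Along any sequence of the remaining values, we can therefore apply Theorem \ref{thm:capture} conditionally, with $\lambda(u)=c_0^{-1}n^{1-a}\tilde M(u/n)$. The interval $J/n$ may extend from $t_0$ up to $\hat t-n^{-1/2-\varepsilon}$. Indeed, \eqref{eq:that}, \eqref{eq:G3} and the Lipschitz property of $M$ give $\lambda\ge n^c$ and (A2). Formula \eqref{eq:Hh} holds with $\tilde M$ in place of $M$ in the definition of $h$.

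\emph{The case $\alpha\le\alpha_2$.} Here $r_n\ge cn^{-1/2}$, and $H(n(\hat t-xr_n))\to x^{-1/a}$ for every $x>0$. So the conditional law of $(\hat t-\hat\delta_n)/r_n$ converges to that of $F_\xi$, and this variable is asymptotically independent of $\hat t$. If $\alpha<\alpha_2$, then $\hat t/r_n\to0$ in probability, which gives Theorem \ref{thm:frechet}. If $\alpha=\alpha_2$, then \eqref{eq:that} gives the second part of Theorem \ref{thm:crit}.

\emph{The case $\alpha>\alpha_2$.} Put $\hat u=n\hat t$ and $r=n^{1/2-\varepsilon}$. For small $\varepsilon$,
\[
H(\hat u-r)\le CN_nn^{(1/2+\varepsilon)/a}=Cn^{(a^2+a-1/2+\varepsilon)/a}\to0.
\]
So with probability tending to one, some position lies in $[\hat u-r,\hat u+r]$. We show that all later positions lie within $3r$ of $\hat u$.

By \eqref{eq:basic} and \eqref{eq:G3}, steps in this region have length $\lesssim n^{-a}r$, which is $o(r)$. On $[\hat u-3r,\hat u-r]$ we have $S^\circ\ge n^c$. By \eqref{eq:basic}, a step to the left there must start within $n^{-c}$ of a point and has length at most $n^{-c}$. By (A1), there is a gap between points of length at least $\log^{-3}n$ near $\hat u-2r$. Its midpoint cannot be crossed from right to left. The same argument applies on the other side of $\hat u$. Hence $\sqrt n(\hat\delta_n-\hat t)\to0$ in probability, and Theorem \ref{thm:eff} follows from \eqref{eq:that}.

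\emph{Estimated starting values.} Outside an event of arbitrarily small probability, the starting value in Theorem \ref{thm:warm} is one of a bounded number of deterministic values of order $O(n^{-1/2})$. It therefore suffices to treat one deterministic sequence $t_0=O(n^{-1/2})$. Given $G^*$, we may assume $t_0\le\hat t$, by reflection.

For $\alpha>\alpha_2$, the preceding argument again gives $\sqrt n(\hat\delta_n-\hat t)\to0$, and $\hat t$ does not depend on $t_0$. For $\alpha<\alpha_2$, fix $x>0$. By \eqref{eq:that}, the probability that $|\hat t-t_0|<2x/\sqrt n$ is at most $Cx+o(1)$. Otherwise, the cumulative hazard over $[t_0,t_0+x/\sqrt n]$ has order $n^{(a^2+a-1/2)/a}$ in probability, and so tends to infinity. Capture thus occurs in this interval with probability tending to one. Let $x\downarrow0$. \qed

\subsection{Proof of Proposition \ref{prop:damp}}
The damped step is $S^\circ/W^\circ$, where
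\[
W^\circ(u)=\sum_iw_n(y_i-u)\min\{1,(y_i-u)^2\}.
\]
By (A1) and \eqref{eq:kernel}, $1\lesssim W^\circ\lesssim1$ on $[-Cn,Cn]$. In the original units, the step from $t$ is therefore $n^{-a+o(1)}G(t)$, uniformly on $[-C,C]$.

Fix $r>0$. By Lemma \ref{lem:M} and \eqref{eq:G1}, outside $[-r,r]$ each step points toward zero and has length at least $1/n$. All steps have length $o(1)$. So the iterates enter $[-r,r]$ and then remain in $[-2r,2r]$. This proves consistency.

If $a<1/2$, take $r=n^{-1/2-\varepsilon}$ and use \eqref{eq:that} and \eqref{eq:G3}. Steps have length $o(|t-\hat t|+r)$. Outside $[\hat t-r,\hat t+r]$ they point toward $\hat t$ and have length at least $1/n$. Hence $|\tilde\delta_n-\hat t|\le2r$ with probability tending to one, and \eqref{eq:that} completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{BWY} S. Balakrishnan, M. J. Wainwright, B. Yu (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. \emph{Ann. Statist.} \textbf{45}, 77--120.

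\bibitem{Chaudhury} K. N. Chaudhury (2013). On the convergence of the IRLS algorithm in non-local patch regression. arXiv:1303.0417.

\bibitem{DLR} A. P. Dempster, N. M. Laird, D. B. Rubin (1977). Maximum likelihood from incomplete data via the EM algorithm. \emph{J. Roy. Statist. Soc. B} \textbf{39}, 1--38.

\bibitem{Dwivedi} R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan, B. Yu (2020). Singularity, misspecification and the convergence rate of EM. \emph{Ann. Statist.} \textbf{48}, 3161--3182.

\bibitem{Survey} A. Fischer, R. E. Gaunt, A. Sarantsev (2023). The variance-gamma distribution: A review. arXiv:2303.05615.

\bibitem{IH} I. A. Ibragimov, R. Z. Has'minskii (1981). \emph{Statistical Estimation: Asymptotic Theory.} Springer.

\bibitem{Book} S. Kotz, T. J. Kozubowski, K. Podg\'orski (2001). \emph{The Laplace Distribution and Generalizations.} Birkh\"auser.

\bibitem{KSS} T. J. Kozubowski, A. Sarantsev, J. A. Spiker (2026). Modeling stock returns and volatility using bivariate gamma generalized Laplace law. arXiv:2605.00196.

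\bibitem{VG} D. B. Madan, E. Seneta (1990). The variance gamma (V.G.) model for share market returns. \emph{J. Business} \textbf{63}, 511--524.

\bibitem{NC1} T. Nitithumbundit, J. S. K. Chan (2015). An ECM algorithm for skewed multivariate variance gamma distribution in normal mean-variance representation. arXiv:1504.01239.

\bibitem{NC2} T. Nitithumbundit, J. S. K. Chan (2016). Maximum leave-one-out likelihood estimation for location parameter of unbounded densities. arXiv:1602.01213.

\bibitem{Handbook} F. W. J. Olver, D. W. Lozier, R. F. Boisvert, C. W. Clark, eds. (2010). \emph{NIST Handbook of Mathematical Functions.} Cambridge University Press.

\bibitem{Peng} L. Peng, C. K\"ummerle, R. Vidal (2022). Global linear and local superlinear convergence of IRLS for non-smooth robust regression. arXiv:2208.11846.

\bibitem{PW} K. Podg\'orski, J. Wallin (2015). Maximizing leave-one-out likelihood for the location parameter of unbounded densities. \emph{Ann. Inst. Statist. Math.} \textbf{67}, 19--38.

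\bibitem{Rao} B. L. S. Prakasa Rao (1968). Estimation of the location of the cusp of a continuous density. \emph{Ann. Math. Statist.} \textbf{39}, 76--87.

\bibitem{Protassov} R. S. Protassov (2004). EM-based maximum likelihood parameter estimation for multivariate generalized hyperbolic distributions with fixed $\lambda$. \emph{Statist. Comput.} \textbf{14}, 67--77.

\bibitem{Richthammer} T. Richthammer (2007). Translation-invariance of two-dimensional Gibbsian point processes. \emph{Comm. Math. Phys.} \textbf{274}, 81--122.

\bibitem{Fast} A. Sarantsev (2026). Fast convergence for weighted least squares estimates. arXiv:2605.00198.

\bibitem{vdV} A. W. van der Vaart (1998). \emph{Asymptotic Statistics.} Cambridge University Press.

\end{thebibliography}

\end{document}
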